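\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On the Linear Convergence of Richardson Extrapolation\\ for Non-Smooth Non-Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing turns a non-smooth problem into one that gradient descent can solve, and Richardson extrapolation reduces the resulting bias. For convex problems with a non-degenerate solution, this combination is known to give rates close to $O(1/k^2)$ after $k$ iterations. We show that it can give a linear rate $O(e^{-ck})$, with no convexity, growth condition or constraint qualification, on coercive problems built from semi-algebraic and real-analytic pieces. These include ReLU networks with weight decay, rank-constrained problems, and smooth functions whose minimizers are degenerate to any order. The algorithm is a single run of gradient descent with momentum, during which the smoothing parameter and a random linear perturbation are slowly divided by three, followed by a fixed linear combination of the iterates. The exponent $c$ is that of accelerated gradient descent on one smoothed problem, up to an absolute constant and the denominator of a Puiseux expansion. The analysis extends to iterations that are neither continuous nor derived from an objective function: if the regularized iteration converges for one small value of its parameter, then extrapolation converges linearly to the unregularized limit. The rates are asymptotic, with constants that depend on the problem.
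\end{abstract}

\section{Introduction}

First-order methods converge linearly when the objective is smooth and grows quadratically around its minimizers. Many machine learning problems have neither property: ReLU activations and sparsity penalties create kinks at the solution, and over-parameterization makes the minimizers degenerate. For semi-algebraic or real-analytic objectives, descent methods still converge, but their guaranteed rate is polynomial as soon as the \L{}ojasiewicz exponent exceeds $1/2$~\citep{ab09,abs13}. For ReLU networks, the general theory of the subgradient method shows that limit points are critical and gives no rate~\citep{ddkl20,bp21}.

Regularity can be restored by changing the problem. Kinks can be smoothed at a scale $\lambda$~\citep{nesterov05,chen12}, and a generic linear perturbation makes minimizers non-degenerate~\citep{dil16}. Both changes move the solution, and the conditioning deteriorates as they are removed. Richardson extrapolation~\citep{richardson11} offers a way around this trade-off, since it estimates the limit $\lambda\to0$ from positive values of $\lambda$. \citet{bach20} showed that extrapolation of order $m$ improves the rate of Nesterov smoothing from $1/k$ to $1/k^{2(m+1)/(m+2)}$. This is for convex problems with a polyhedral non-smooth term, under local strong convexity, strict complementarity and a rank condition. Non-convex problems were left open.

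In this paper we show that the bias can be removed entirely while keeping the linear convergence of the regularized problem. We replace the assumptions above by \emph{tameness}, which can be checked from the formulas that define the problem, without knowing anything about its solution. We obtain two results:
\begin{itemize}
\item For an arbitrary tame iteration with a parameter $\lambda$ (Section~\ref{sec:general}), convergence at one small value of $\lambda$, after a random perturbation, implies linear convergence of the extrapolated iterates to the limit $\lambda\to0$. The iteration may be discontinuous, and need not be monotone or decrease any function.
\item For smoothed gradient descent (Section~\ref{sec:smoothing}), convergence at fixed $\lambda$ is automatic. With momentum, the distance to a critical point of the original problem is at most $\varepsilon$ after $O(q\sqrt{\kappa}\log(1/\varepsilon))$ iterations. Here $\kappa$ is the local condition number of one smoothed problem, and $q$ is an integer such that the regularization path expands in powers of $\lambda^{1/q}$. The limit is a minimizer when the initial value is close enough to the minimum.
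\end{itemize}

The closest guarantees for first-order methods are local and nearly linear. \citet{ddj24} need $O(\log^2(1/\varepsilon))$ gradients for smooth functions with fourth-order growth \citep[see also][]{dd26}. \citet{dj22} need $O(\log^3(1/\varepsilon))$ oracle calls for non-smooth functions with quadratic growth and a suitable active manifold. These two properties hold for almost every linear perturbation of a semi-algebraic function, but may fail for the function itself. Our rate is linear and holds for the unperturbed function, with any order of growth. On the other hand, we need gradients of a smoothed objective, while \citet{dj22} only use function values and subgradients.

Extrapolation along a path of minimizers goes back to~\citet{fm68}. Its use with fractional powers, to reach singular solutions, is the ``power series endgame'' of~\citet{msw92}; see~\citet{kkz26} for recent work. These methods compute each point of the path accurately by Newton's method. With a first-order solver, $m$ points with $m$ digits each would cost of the order of $m^2$ iterations, and the rate would be $e^{-c\sqrt{k}}$. We avoid this by extrapolating the iterates of a single run, although none of them is an accurate solution of any regularized problem.

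\section{Extrapolation of a General Iteration}
\label{sec:general}

We call a set \emph{tame} if it is globally subanalytic~\citep{vdm96}. This means that it is obtained by finitely many unions, complements, products and projections from semi-algebraic sets and graphs of real-analytic functions restricted to compact cubes. A map is tame if its graph is. Polynomials, rational powers, maxima and eigenvalues are tame. So are logistic losses and softmax layers on bounded sets, and all compositions of tame maps. The function $\lambda\mapsto e^{-1/\lambda}$ is not tame on $(0,1)$.

Throughout, $\Omega\subset\rb^d$ is a bounded open tame set, such as a ball, and $G:(0,1)\times\Omega\to\rb^d$ is a tame map. The vector $-G(\lambda,x)$ is the update direction of an algorithm with hyperparameter $\lambda$. Norms are Euclidean or Hermitian for vectors, and operator norms for matrices.

\subsection{Algorithm}

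We fix a vector $u\in\rb^d$ and a starting point $x_0\in\Omega$, both typically random. We also fix a value $\lambda_0\in(0,1)$, a step-size $\gamma>0$, a damping parameter $\theta\in(0,1]$, and positive integers $q$ and $\beta$. For an extrapolation order $m\geqslant q$, we set $b=\beta m$ and run $k=3b$ iterations of
\begin{equation}
\label{eq:rec}
x_{j+1}=x_j-\gamma\big[G(\lambda_j,x_j)-\lambda_j u\big]+1_{j>b}\,(1-\theta)^2(x_j-x_{j-1}),
\end{equation}
with $\lambda_j=\lambda_0$ for $j\leqslant b$, and $\lambda_j=\lambda_0 b/j$ for $j>b$. The choice $\theta=1$ corresponds to no momentum. The output is
\begin{equation}
\label{eq:out}
x^{(m)}=\sum_{i=0}^m\alpha_i\,x_{\beta(2m+i)},
\qquad
\alpha_i=\frac{1-s_i^2}{1-\prod_{l=0}^m s_l^2}\ \prod_{l\neq i}\frac{s_l(1-s_ls_i)}{s_l-s_i},
\end{equation}
where $s_i=\big(\frac{m}{2m+i}\big)^{1/q}$. The factors $s_l/(s_l-s_i)$ give the usual Richardson weights in the variable $j^{-1/q}$. The other factors adapt these weights to bounded holomorphic functions, as in optimal recovery~\citep{osipenko76}. The weights sum to one and depend only on $m$ and $q$. The sum can thus be accumulated during the run, and only a constant number of vectors is stored.

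We call \emph{frozen recursion} the recursion $x_{j+1}=x_j-\gamma[G(\lambda_0,x_j)-\lambda_0u]$ of the first phase, continued for all $j$. We say that it \emph{settles} if it stays in $\Omega$ and $x_{j+1}-x_j\to0$.

\subsection{Linear convergence}

In the propositions, $O(\cdot)$ refers to a number of iterations tending to infinity, with all parameters other than $m$ fixed. The following result is proved in Appendix~\ref{app:general}.

\begin{proposition}
\label{prop:general}
Let $G$ be tame and $\theta=1$. There is an integer $q$ such that, for almost every $u\in\rb^d$, there is $\bar\lambda>0$ with the following property. Let $\lambda_0\in(0,\bar\lambda]$, then let $\gamma$ be small enough, and then let $\beta$ be large enough. For almost every $x_0$ from which the frozen recursion settles:
\begin{itemize}
\item The frozen recursion converges to the point $x(\lambda_0)$ of a continuous path $(x(\lambda))_{0<\lambda\leqslant\lambda_0}$ of solutions of $G(\lambda,x)=\lambda u$, and this path has a limit $x_\ast$ as $\lambda\to0$.
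\item The extrapolated iterate satisfies
$$\|x^{(m)}-x_\ast\|=O\big(2^{-m/q}\big)=O\big(2^{-k/(3\beta q)}\big).$$
\end{itemize}
\end{proposition}

Note that: (a) the algorithm only evaluates $G$ for $\lambda\in[\lambda_0/3,\lambda_0]$, so its iterates need not approach $x_\ast$; (b) the weights are large, with $\sum_i|\alpha_i|\leqslant36^m$; and (c) the proof allows an additive error $O(81^{-m})$ in each iteration $j>b$, so that $O(q\log(1/\varepsilon))$ digits are enough there for an accuracy~$\varepsilon$.

\paragraph{Why the rate is linear.}
The iterate $x_j$ lags behind $x(\lambda_j)$ by an amount of order $1/m$. An arbitrary error of this size would be ruinous once multiplied by the weights. However, a lagging point solves $G(\lambda,x)=\lambda v$ exactly for some $v$ close to $u$, and for almost every $u$ this solution is holomorphic in $(\lambda^{1/q},v)$. We rewrite the recursion as an equation for $v$, and solve it up to an error $O(81^{-m})$ within holomorphic functions of $j^{-1/q}$. Up to this error, the lag is therefore a holomorphic function that vanishes at the origin, and extrapolation removes it together with the bias. The successive approximations on shrinking complex domains that we use are borrowed from the theory of averaging and slow manifolds~\citep{neishtadt84,mackay04}.

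\paragraph{Smoothness is not enough.}
Take $G(\lambda,x)=x-\psi(\lambda)$ in one dimension, where $\psi$ is infinitely differentiable, vanishes at $0$, and is a non-zero constant on each interval of a sequence $[t_n/3,t_n]$ with $t_n\to0$. With $\lambda_0=t_n$, the algorithm cannot distinguish $G$ from $x-\psi(t_n)$. It converges to $\psi(t_n)$ instead of $0$, so the conclusion fails for arbitrarily small $\lambda_0$.

\paragraph{Example: step-sizes of incremental methods.}
Let $h=h_1+\dots+h_n$ be strongly convex, with all $h_i$ real-analytic, and let $\Omega$ be a ball centered at its minimizer. Let $E(\tau,x)$ be the result of one cyclic pass of gradient steps of size $\tau$ on $h_1,\dots,h_n$, and take $G(\lambda,x)=x-E(\sqrt\lambda,x)$. We have $E(\tau,x)=x-\tau h'(x)+O(\tau^2)$ in the $C^1$ norm on $\bar\Omega$. For small $\lambda_0$ and $\gamma\leqslant1$, the frozen recursion is thus a contraction from $\bar\Omega$ into $\Omega$, and $h'(x(\lambda))=O(\sqrt\lambda)$. Prop.~\ref{prop:general} gives linear convergence to the minimizer of $h$, without variance reduction.

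\section{Extrapolation of Smoothed Gradient Descent}
\label{sec:smoothing}

\subsection{Accelerated rate}

We now consider continuous functions $f_\lambda:\bar\Omega\to\rb$, for $\lambda\in(0,1)$. We say that $(f_\lambda,G)$ is a \emph{tame smoothing} if $(\lambda,x)\mapsto f_\lambda(x)$ and $G$ are tame on $(0,1)\times\bar\Omega$, and if, for all $x,y\in\bar\Omega$,
\begin{equation}
\label{eq:descent}
f_\lambda(y)\leqslant f_\lambda(x)+G(\lambda,x)^\top(y-x)+\frac{L_\lambda}{2}\|y-x\|^2,
\end{equation}
where $L_\lambda>0$ is non-increasing in $\lambda$ and $\lambda L_\lambda$ is bounded. The main case is an $L_\lambda$-smooth function with $G(\lambda,\cdot)=f_\lambda'$, but the one-sided inequality also allows concave kinks. The function being smoothed is the lower limit
$$f(x)=\liminf_{\lambda\to0,\ y\to x}f_\lambda(y).$$
It is lower semi-continuous and may take infinite values. Minima of $f$ are taken over $\bar\Omega$. Our main result is the following (see Appendix~\ref{app:smoothing} for the proof).

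\begin{proposition}
\label{prop:smoothing}
For every tame smoothing, there are an integer $q$ and a finite set $\mathcal{C}\subset[-\infty,+\infty]$ such that the following holds. Let $\ell\in\rb$ be such that $f>\ell$ on $\partial\Omega$. For almost every $u$, there is $\bar\lambda>0$ such that, for every $\lambda_0\in(0,\bar\lambda]$, all but finitely many $\gamma\in(0,1/L_{\lambda_0/3}]$, and almost every $x_0\in\Omega$ with $f_{\lambda_0}(x_0)\leqslant\ell$:
\begin{itemize}
\item The frozen recursion converges to the point $x(\lambda_0)$ of a continuous path along which $f_\lambda$ is twice differentiable, with
$$f_\lambda'(x(\lambda))=\lambda u\quad\mbox{and}\quad f_\lambda''(x(\lambda))\succ0\qquad\mbox{for all }\lambda\in(0,\lambda_0].$$
This path has a limit $x_\ast\in\Omega$ as $\lambda\to0$.
\item Let $\mu$ be the smallest eigenvalue of $f_{\lambda_0}''(x(\lambda_0))$. For any $\kappa\geqslant1/(\gamma\mu)$, the choices $\theta=1/(20\sqrt\kappa)$ and $\beta=\lceil960\sqrt\kappa\rceil$ give
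$$\|x^{(m)}-x_\ast\|=O\big(2^{-k/(3000\,q\sqrt\kappa)}\big).$$
\item There is $c\in\mathcal{C}$ such that $f(x_\ast)\leqslant c\leqslant\ell$. In particular, $x_\ast$ minimizes $f$ if $(\min f,\ell]$ contains no element of $\mathcal{C}$.
\end{itemize}
\end{proposition}

Note that: (a) $1/(\gamma\mu)$ is the local condition number of the smoothed problem at $\lambda_0$, so the original problem is solved at the accelerated rate of that problem, up to a factor $O(q)$; (b) when $\min f$ is finite, the last condition holds for all $\ell$ close enough to it, because $\mathcal{C}$ is finite and does not depend on $\ell$; (c) for a coercive function, $\Omega$ can be a large ball and $\ell$ arbitrary, so the convergence is global, while a small ball gives a result around any strict local minimizer; and (d) for larger $\ell$, the limit need not be a local minimizer, as happens with gradient descent near the inflection point of $x^3$.

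Momentum is useful here although extrapolation does not help plain accelerated gradient descent, whose iterates oscillate~\citep{bach20}. With fixed damping, the oscillations decay fast enough to remain negligible after multiplication by the weights.

The quantities $q$, $\bar\lambda$ and $\kappa$, and the time at which the linear regime starts, depend on the instance and can be very unfavorable. There is thus no conflict with worst-case lower bounds for non-smooth non-convex optimization~\citep{ks22}.

\subsection{Applications}

\paragraph{Neural networks.}
Let $f:\rb^d\to\rb$ be computed by a finite sequence of operations. Each of them applies to earlier results either a real-analytic function defined on a whole Euclidean space, or the ReLU $t\mapsto\max\{t,0\}$. This covers networks of any depth with max-pooling and attention layers, with the square, hinge or cross-entropy loss, and with $\ell_1$ or squared $\ell_2$ penalties. We define $f_\lambda$ by replacing each ReLU with its quadratic Nesterov smoothing
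$$r_\lambda(t)=\max_{a\in[0,1]}\ at-\lambda a^2/2,$$
and we obtain $G(\lambda,x)=f_\lambda'(x)$ by one pass of back-propagation. The next statement is proved in Appendix~\ref{app:applications}.

\begin{proposition}
\label{prop:relu}
Assume that such a function $f$ is coercive. For every $\ell$, Prop.~\ref{prop:smoothing} applies on every large enough ball centered at the origin, and $f(x^{(m)})-f(x_\ast)$ tends to zero at the same linear rate. Moreover, back-propagation for $f$ at $x_\ast$ returns zero, for some choice of slopes in $[0,1]$ for the ReLUs whose input is zero.
\end{proposition}

The last property implies criticality in the sense used for automatic differentiation by~\citet{bp21}, which can be weaker than Clarke criticality. Coercivity holds with a non-negative loss and any positive weight decay on all parameters. Nothing is assumed about the data or the widths of the layers.

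\paragraph{Degenerate smooth problems.}
For a coercive real-analytic function $f$, we take $f_\lambda=f$, so that only the linear perturbation is extrapolated away. We get linear convergence to a point where $f'(x_\ast)=0$ and $f''(x_\ast)\succcurlyeq0$, whatever the \L{}ojasiewicz exponent and the shape of the set of critical points. This point is a global minimizer whenever all second-order critical points are. An example is the factorization objective $\|XX^\top-Y\|_F^2$ with $Y\succcurlyeq0$, where $X$ has more columns than the rank of $Y$, and on which gradient descent is sublinear~\citep[see][]{ddj24}.

\paragraph{Non-convex penalties and constraints.}
Let $f=h+g$, where $h$ is real-analytic, and $g$ is proper, semi-algebraic, lower semi-continuous and bounded below. For example, $g$ may be the indicator function of sparse vectors or of low-rank matrices. We take
$$f_\lambda(x)=h(x)+\min_y\Big\{g(y)+\frac{1}{2\lambda}\|x-y\|^2\Big\},\qquad G(\lambda,x)=h'(x)+\frac{x-p_\lambda(x)}{\lambda},$$
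where $p_\lambda(x)$ is a semi-algebraic choice of minimizer, such as hard thresholding. Using $p_\lambda(x)$ as a candidate in the minimum that defines $f_\lambda(y)$ gives Eq.~(\ref{eq:descent}). The continuous functions $f_\lambda$ increase to $h+g$, which is therefore their lower limit. Thus Prop.~\ref{prop:smoothing} applies, although $G$ may be discontinuous.

Along the path, $(x-p_\lambda(x))/\lambda=\lambda u-h'(x)$ is bounded, and it is a proximal subgradient of $g$ at $p_\lambda(x)$. If $g$ is continuous on its domain and this domain is closed, we deduce that $-h'(x_\ast)$ is a limiting subgradient of $g$ at $x_\ast$. With $h=0$, we also see that every proper coercive lower semi-continuous semi-algebraic function has a tame smoothing. The only restriction is the cost of computing it.

\paragraph{Convex problems.}
If the $f_\lambda$ are convex and converge pointwise to $f$, then $f_\lambda(x(\lambda))\leqslant f_\lambda(y)+\lambda u^\top(x(\lambda)-y)$ for all $y$. Thus $x_\ast$ is a minimizer for every admissible $\ell$. For tame objectives, this replaces the rate close to $1/k^2$ of~\citet{bach20} by a linear one, and removes the three regularity conditions on the solution.

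\subsection{Unknown hyperparameters}

When $f$ can be evaluated, no knowledge of $q$, $\bar\lambda$, $L_\lambda$ or $\mu$ is needed. We enumerate all quadruples $(q,\lambda_0,\gamma,\kappa)$ in which $q$ is a positive integer and $1/\lambda_0$, $1/\gamma$ and $\kappa$ belong to $\{2,4,8,\dots\}$, with $\theta$ and $\beta$ as in Prop.~\ref{prop:smoothing}. Given a budget $k$, we run the $p$-th quadruple with $m=\lfloor k/(6\beta p^2)\rfloor$, provided that $m\geqslant q$. We discard the runs whose iterates or output leave $\Omega$, and return the remaining output $\hat x_k$ with the smallest value of $f$.

This takes at most $\sum_p k/(2p^2)\leqslant k$ evaluations of $G$, at most $\sqrt k$ evaluations of $f$, and a constant number of stored vectors. The rate remains linear (see Appendix~\ref{app:applications}).

\begin{proposition}
\label{prop:free}
In the setting of Prop.~\ref{prop:smoothing}, assume that $f$ is Lipschitz-continuous and that $f_\lambda\to f$ uniformly on $\bar\Omega$. For almost every $u$, and almost every $x_0\in\Omega$ with $f(x_0)<\ell$, there are $c>0$ and a point $x_\ast$ as in Prop.~\ref{prop:smoothing} such that
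$$f(\hat x_k)\leqslant f(x_\ast)+O(e^{-ck}).$$
If $(\min f,\ell]$ contains no element of $\mathcal{C}$, then $f(\hat x_k)-\min f$ and the distance from $\hat x_k$ to the set of minimizers both tend to zero linearly.
\end{proposition}

\section{Conclusion}

We have shown that on tame problems, Richardson extrapolation carries the linear convergence of a regularized iteration over to the unregularized limit. Kinks, non-convex constraints and degenerate minimizers then affect the exponent of the rate, but no longer make it sublinear.

Several questions remain: (1) our constants are not optimized and we report no experiments, so the practical range of the method, especially in fixed precision, is unknown; (2) bounds on $q$ and $\bar\lambda$ for specific models would be a first step towards non-asymptotic guarantees; (3) entropic smoothing of a maximum produces terms $e^{-c/\lambda}$, and is not covered; and (4) we do not know whether a linear rate is possible with the same memory when only subgradients of $f$ are available.

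\appendix

\section{Preliminary considerations}

We use the following facts on tame sets~\citep{vdm96,valette25}.
\begin{enumerate}
\item[(T1)] Sets defined from tame sets by first-order formulas are tame; this includes closures, limits and derivatives. A tame set has finitely many connected components. A tame function on $(0,1)$ has a limit in $[-\infty,+\infty]$ at~$0$.
\item[(T2)] Tame maps do not increase dimension, and $\dim(\bar S\setminus S)<\dim S$ for every non-empty tame set $S$. A tame subset of $\rb^n$ of dimension less than $n$ has measure zero.
\item[(T3)] \emph{Cell decomposition.} Given finitely many tame subsets of $\rb^n$, there is a finite partition of $\rb^n$ into connected tame cells such that each given set is a union of cells. The projections of the cells on the first $n-1$ coordinates form a cell decomposition of $\rb^{n-1}$. Above each of these projections, the cells are the graphs of finitely many continuous functions $\zeta_1<\dots<\zeta_p$ and the bands that they delimit. A tame map on an open subset of $\rb^n$ is analytic on a finite union of open cells, whose complement in the domain has dimension less than $n$.
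\item[(T4)] \emph{Puiseux's theorem with parameters} (\citealp{pawlucki84}; see also \citealp[Section~1.8]{valette25}). Let $V\subset\rb^d$ be an open cell, and let $\varphi$ be a bounded continuous tame function on a cell $\{(v,\lambda):v\in V,\ 0<\lambda<\zeta(v)\}$. There are an integer $q\geqslant1$ and a tame set $Z\subset V$ of dimension less than $d$ such that, for every $u\in V\setminus Z$, the function $(t,v)\mapsto\varphi(v,t^q)$, defined for $t>0$, extends analytically to a neighborhood of $(0,u)$. The same then holds for any multiple of $q$.
\item[(T5)] \emph{\L{}ojasiewicz's inequality.} If $f$ is continuous and tame on a compact set, there are $C,a>0$ such that ${\rm dist}(x,\arg\min f)\leqslant C(f(x)-\min f)^a$ on this set.
\end{enumerate}

We say that a map is holomorphic on a closed set if it is holomorphic in a neighborhood of that set. Given $q$, we write $D_a=\{s\in\cb:|s|^q\leqslant a\}$ and $\|F\|_a=\sup_{s\in D_a}\|F(s)\|$. The first lemma collects the properties of the weights.

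\begin{lemma}
\label{lem:weights}
For $m\geqslant q$, the weights of Eq.~(\ref{eq:out}) satisfy $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\leqslant36^m$. For every holomorphic $F:D_1\to\cb^d$,
$$\Big\|\sum_{i=0}^m\alpha_iF(s_i)-F(0)\Big\|\leqslant\frac43\,2^{-m/q}\,\|F-F(0)\|_1.$$
\end{lemma}
\begin{proof}
Let $B(s)=\prod_{l=0}^m\frac{s_l-s}{1-s_ls}$. We have $|B|=1$ on the unit circle, and $0<B(0)\leqslant2^{-m/q}\leqslant1/2$. The residue theorem gives
$$\frac{B(0)}{2\pi{\rm i}}\oint_{|s|=1}\frac{F(s)}{sB(s)}\,ds=F(0)-\big(1-B(0)^2\big)\sum_{i=0}^m\alpha_iF(s_i).$$
For $F=1$, the left-hand side is $B(0)^2$, because $1/B=\bar B$ on the circle. Thus $\sum_i\alpha_i=1$. Applying the identity to $F-F(0)$ gives the error bound.

Next, $1-s_ls_i\leqslant1-9^{-1/q}\leqslant(\log9)/q$. For $y\in(0,1)$ we have $y^{-1/q}-1\geqslant1-y^{1/q}\geqslant(1-y)/q$, and therefore $|1-s_i/s_l|\geqslant|l-i|/(3mq)$. It follows that $|\alpha_i|\leqslant\frac43\frac{(3m\log9)^m}{i!\,(m-i)!}$. Using $m!\geqslant e(m/e)^m$, we get
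$$\sum_{i=0}^m|\alpha_i|\leqslant\frac43\frac{(6m\log9)^m}{m!}\leqslant(6e\log9)^m\leqslant36^m.$$
\end{proof}

The second lemma is a standard fact on slowly varying linear systems~\citep{desoer70}.

\begin{lemma}
\label{lem:slow}
Let $A(\lambda)$ be a square matrix that depends continuously on $\lambda$ in a compact interval, with spectral radius everywhere less than $\rho<1$. There are $\varepsilon,C>0$ with the following property. If $\lambda_1,\dots,\lambda_n$ lie in the interval, $|\lambda_{j+1}-\lambda_j|\leqslant\varepsilon$ and $\|A_j-A(\lambda_j)\|\leqslant\varepsilon$, then $\|A_n\cdots A_1\|\leqslant C\rho^n$.
\end{lemma}
\begin{proof}
By compactness, all spectra lie inside a circle of radius $\rho'<\rho$, on which the resolvents are uniformly bounded. Cauchy's formula gives $\|A(\lambda)^n\|=O(\rho'^n)$ uniformly in $\lambda$. Fix $n_0$ such that $\|A(\lambda)^{n_0}\|\leqslant\rho^{n_0}/2$ for all $\lambda$. By uniform continuity, for $\varepsilon$ small enough, every product of $n_0$ consecutive matrices $A_j$ has norm at most $\rho^{n_0}$. We conclude by splitting the product into such blocks and a remainder of bounded length.
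\end{proof}

\section{Proof of Prop.~\ref{prop:general} (general iterations)}
\label{app:general}

We first describe the solutions of $G(\lambda,x)=\lambda v$, and show that the frozen recursion selects a stable one. We then construct a holomorphic approximate trajectory, and show that the iterates follow it. The last two steps allow momentum, for use in Appendix~\ref{app:smoothing}.

\subsection{Branches of solutions}

\begin{lemma}
\label{lem:branches}
There are an integer $q$ and a closed tame set $Z\subset\rb^d$ of dimension less than $d$ with the following property. For every $u\notin Z$, there are $\bar\lambda\in(0,1/8)$, $r>0$, and finitely many holomorphic maps
$$R_i:D_{8\bar\lambda}\times\{v\in\cb^d:\|v-u\|\leqslant r\}\to\cb^d$$
such that:
\begin{enumerate}
\item[(a)] For real $t>0$ and real $v$ in this domain, $R_i(t,v)$ belongs to $\Omega$, the map $G$ is analytic near $(t^q,R_i(t,v))$, and $G(t^q,R_i(t,v))=t^qv$.
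\item[(b)] If $\lambda\in(0,\bar\lambda]$ and a sequence $(y_j)$ in $\Omega$ satisfies $y_j\to y$ and $G(\lambda,y_j)\to\lambda u$, then $y=R_i(\lambda^{1/q},u)$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Gamma=\{(v,\lambda,x)\in\rb^d\times(0,1)\times\Omega:G(\lambda,x)=\lambda v\}$ is the graph of a tame map of $(\lambda,x)$, so it has dimension $d+1$. By (T3), $G$ is analytic on an open tame set $U$ whose complement in $(0,1)\times\Omega$ has dimension at most $d$. Let $\Gamma_0$ be the part of $\Gamma$ where $(\lambda,x)\in U$. By (T2), $\bar\Gamma\setminus\Gamma_0$ has dimension at most $d$, and so does its projection $E$ on the coordinates $(v,\lambda)$.

Take a cell decomposition of $\rb^{2d+1}$, with coordinates in the order $(v,\lambda,x)$, that is compatible with $\Gamma_0$, $E\times\rb^d$ and $\{\lambda=0\}$. For each open cell $V$ of the induced decomposition of $\rb^d$, the induced decomposition of $\rb^{d+1}$ has a cell $W=\{(v,\lambda):v\in V,\ 0<\lambda<\zeta(v)\}$. This cell is open, so it is disjoint from $E$, and the sets $\bar\Gamma$ and $\Gamma_0$ coincide above it. Each cell of $\Gamma_0$ above $W$ has the same dimension as $W$. It is therefore the graph of a continuous tame map $\varphi_i:W\to\Omega$, which is bounded.

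We apply (T4) to all coordinates of the finitely many maps $\varphi_i$, for all open cells $V$. Let $q$ be a common multiple of the resulting integers. Let $Z$ be the union of the closures of the exceptional sets and of the complement of the open cells. For $u\notin Z$, we define $R_i$ as the power series at $(0,u)$ that extends $\varphi_i(v,t^q)$, and take $\bar\lambda$ and $r$ small enough. Property (a) holds because the graph of $\varphi_i$ lies in $\Gamma_0$. In (b), the point $(u,\lambda,y)$ belongs to $\bar\Gamma$ and lies above $W$, so it is on one of these graphs.
\end{proof}

We fix $u\notin Z$ and call the maps $R_i$ \emph{branches}. Let $J_i(\lambda)=\partial_xG(\lambda,R_i(\lambda^{1/q},u))$. Differentiating (a) with respect to $v$ gives
\begin{equation}
\label{eq:inverse}
J_i(\lambda)\,\partial_vR_i(\lambda^{1/q},u)=\lambda I,
\end{equation}
so $J_i(\lambda)$ is invertible. The set of $\lambda$ for which all eigenvalues of $J_i(\lambda)$ have positive real parts is tame. By (T1), after decreasing $\bar\lambda$, this set either contains $(0,\bar\lambda]$ or is disjoint from it. We call the branch \emph{stable} in the first case.

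The next proof follows the saddle-avoidance argument of~\citet{lsjr16}, with tameness in place of the invertibility of the iteration map.

\begin{lemma}
\label{lem:select}
Let $\lambda_0\in(0,\bar\lambda]$. For all but finitely many $\gamma>0$ and almost every $x_0$, if the frozen recursion settles, then it converges to $R_i(\lambda_0^{1/q},u)$ for a stable branch $R_i$.
\end{lemma}
\begin{proof}
If the recursion settles, then $G(\lambda_0,x_j)\to\lambda_0u$. By Lemma~\ref{lem:branches}(b), its limit points are among the points $z_i=R_i(\lambda_0^{1/q},u)$. A bounded sequence with vanishing increments and finitely many limit points converges.

Let $\Phi(x)=x-\gamma[G(\lambda_0,x)-\lambda_0u]$. The map $G(\lambda_0,\cdot)$ is analytic on finitely many connected open sets that cover $\Omega$ up to a null set. Pick one point in each of them. We exclude the finitely many $\gamma$ for which $\det\Phi'$ vanishes at one of these points or at some $z_i$. Then $\det\Phi'$ is a non-zero analytic function on each of the open sets. Hence $\Phi$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Phi$ are null.

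If $R_i$ is not stable, then $J_i(\lambda_0)$ has an eigenvalue $\nu\neq0$ with ${\rm Re}\,\nu\leqslant0$, and $|1-\gamma\nu|>1$. By the center-stable manifold theorem~\citep[Theorem III.7]{shub87}, the points whose forward orbit stays in a small neighborhood of $z_i$ lie in a $C^1$ submanifold $N$ of dimension less than $d$. The starting points whose orbit converges to $z_i$ thus belong to the null set $\bigcup_{j\geqslant0}\Phi^{-j}(N)$.
\end{proof}

\subsection{A holomorphic approximate trajectory}

We fix $\lambda_0\leqslant\bar\lambda$ and one branch, which we rescale as $R(s,v)=R_i(\lambda_0^{1/q}s,v)$. This map is holomorphic for $s\in D_8$ and $\|v-u\|\leqslant r$. We write
$$x(\lambda)=R_i(\lambda^{1/q},u),\qquad J(\lambda)=J_i(\lambda),\qquad x_\ast=R(0,u),\qquad\eta=(1-\theta)^2.$$
Let $M,\Lambda>0$ be such that $\|R(s,u)-x_\ast\|\leqslant M$ and $\|\partial_vR(s,v)\|\leqslant\Lambda$ on the domain of $R$. We assume that there is a number $K$ with
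\begin{equation}
\label{eq:beta}
K\geqslant\max\Big\{1,\frac{3\Lambda}{\gamma\lambda_0}\Big\}\qquad\mbox{and}\qquad\beta\geqslant48\max\{\theta K,\sqrt K\}.
\end{equation}

\begin{lemma}
\label{lem:shadow}
Assume Eq.~(\ref{eq:beta}) and $m\geqslant M/(8\Lambda r)$. There is a holomorphic map $X:D_1\to\cb^d$, real on $(0,1]$, such that
$$X(0)=x_\ast\qquad\mbox{and}\qquad\|X-R(\cdot,u)\|_1\leqslant M/(8m).$$
Moreover, the points $y_j=X((b/j)^{1/q})$, defined for $j\geqslant b$, satisfy for all $j>b$
$$y_{j+1}=y_j-\gamma\big[G(\lambda_j,y_j)-\lambda_ju\big]+\eta(y_j-y_{j-1})-\xi_j,\qquad\|\xi_j\|\leqslant\frac{\gamma\lambda_0M}{\Lambda}\,81^{-m}.$$
\end{lemma}
\begin{proof}
\emph{A difference operator.} In the variable $s=(b/j)^{1/q}$, replacing $j$ by $j+z$ corresponds to the map $\phi_z(s)=s(1+zs^q/b)^{-1/q}$, where we use the principal power. For a holomorphic map $F$, define
$$(\mathcal{D}F)(s)=-\frac{F(\phi_1(s))-F(s)-\eta\,[F(s)-F(\phi_{-1}(s))]}{\gamma\lambda_0s^q}.$$
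Since $\phi_{\pm1}(s)-s=O(s^{q+1})$ as $s\to0$, the singularity at the origin is removable and $(\mathcal{D}F)(0)=0$.

Let $F$ be holomorphic on $D_a$, and let $h\in(0,1]$ satisfy $ae^{-h}\leqslant3$ and $hb\geqslant6$. Take $s\in D_{ae^{-h}}\setminus\{0\}$ and $\tau=hb/(2|s|^q)\geqslant1$. For $|z|\leqslant\tau$, we have $|zs^q/b|\leqslant h/2$, and thus $|1+zs^q/b|\geqslant1-h/2\geqslant e^{-h}$. Hence $g(z)=F(\phi_z(s))$ is holomorphic on $\{|z|\leqslant\tau\}$ and bounded by $\|F\|_a$. The maps $g(z)-g(0)$ and $g(z)-2g(0)+g(-z)$ vanish at the origin to order at least one and two respectively. The Schwarz lemma gives
$$\|g(1)-g(0)\|\leqslant\frac{2\|F\|_a}{\tau},\qquad\|g(1)-2g(0)+g(-1)\|\leqslant\frac{4\|F\|_a}{\tau^2}.$$
The numerator in $\mathcal{D}F$ equals $(1-\eta)[g(1)-g(0)]+\eta[g(1)-2g(0)+g(-1)]$, and $1-\eta\leqslant2\theta$. Therefore $\mathcal{D}F$ is holomorphic on $D_{ae^{-h}}$, and
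\begin{equation}
\label{eq:cauchy}
\Lambda\|\mathcal{D}F\|_{ae^{-h}}\leqslant\frac K3\Big(\frac{8\theta}{hb}+\frac{48}{(hb)^2}\Big)\|F\|_a.
\end{equation}
Let $n=4m$. For $h=1/n$ we have $hb=\beta/4\geqslant12$, and by Eq.~(\ref{eq:beta}) the factor in front of $\|F\|_a$ is at most $\frac13(\frac23+\frac13)=\frac13$. For $h=1$, this factor is at most $\frac{1}{3n}$.

\emph{Successive approximations.} Define
$$V_0=u,\qquad X_p(s)=R(s,V_p(s)),\qquad V_{p+1}=u+\mathcal{D}X_p,$$
and let $a_p=e^{1-p/n}$. We show by induction on $p\in\{0,\dots,n\}$ that $V_{p+1}$ is holomorphic on $D_{a_p}$, with
\begin{equation}
\label{eq:induction}
\Lambda\|V_{p+1}-V_p\|_{a_p}\leqslant\frac{M}{3n}\,3^{-p}.
\end{equation}
For $p=0$, we apply Eq.~(\ref{eq:cauchy}) to $F=X_0-x_\ast$ with $a=e^2<8$ and $h=1$, using that $\mathcal{D}$ vanishes on constants. Assume that the claim holds up to $p-1$. Summing the bounds gives
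\begin{equation}
\label{eq:stay}
\|V_p-u\|_{a_{p-1}}\leqslant\frac{M}{2n\Lambda}=\frac{M}{8m\Lambda}\leqslant r.
\end{equation}
Thus $X_p$ is holomorphic on $D_{a_{p-1}}$, and $\|X_p-X_{p-1}\|_{a_{p-1}}\leqslant\Lambda\|V_p-V_{p-1}\|_{a_{p-1}}$. Since $V_{p+1}-V_p=\mathcal{D}(X_p-X_{p-1})$, Eq.~(\ref{eq:cauchy}) with $h=1/n$ proves the claim for $p$.

\emph{Conclusion.} We take $X=X_n$. We have $V_p(0)=u$ for all $p$, so $X(0)=x_\ast$. The bound on $X-R(\cdot,u)$ follows from Eq.~(\ref{eq:stay}). By induction, $V_p$ and $X_p$ are real for real $s>0$.

Let $j>b$ and $s=(b/j)^{1/q}$. Lemma~\ref{lem:branches}(a) gives $G(\lambda_j,y_j)=\lambda_jV_n(s)$, while the definition of $\mathcal{D}$ gives
$$y_{j+1}-y_j-\eta(y_j-y_{j-1})=-\gamma\lambda_j\,[V_{n+1}(s)-u].$$
The stated recursion thus holds with $\xi_j=\gamma\lambda_j[V_{n+1}(s)-V_n(s)]$, which we bound by Eq.~(\ref{eq:induction}) with $p=n=4m$.
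\end{proof}

\subsection{Tracking and extrapolation}

The linearization of Eq.~(\ref{eq:rec}) along the branch is
$$A(\lambda)=\begin{pmatrix}(1+\eta)I-\gamma J(\lambda)&-\eta I\\ I&0\end{pmatrix}.$$

\begin{lemma}
\label{lem:track}
Assume Eq.~(\ref{eq:beta}), that the frozen recursion converges to $x(\lambda_0)$, and that the spectral radius of $A(\lambda)$ is less than $\rho=81^{-1/\beta}$ for all $\lambda\in[\lambda_0/3,\lambda_0]$. Then, for all large enough $m$, the iterates $x_0,\dots,x_{3b}$ are in $\Omega$ and $\|x^{(m)}-x_\ast\|\leqslant2M\,2^{-m/q}$.
\end{lemma}
\begin{proof}
Let $\varepsilon$ and $C\geqslant1$ be given by Lemma~\ref{lem:slow}. By compactness, there is $\delta>0$ such that, whenever $\lambda\in[\lambda_0/3,\lambda_0]$ and $\|x-x(\lambda)\|\leqslant2\delta$, we have $x\in\Omega$, the map $G$ is analytic near $(\lambda,x)$, and $\gamma\|\partial_xG(\lambda,x)-J(\lambda)\|\leqslant\varepsilon$. For large $m$, we have $|\lambda_{j+1}-\lambda_j|\leqslant\lambda_0/b\leqslant\varepsilon$ and $\|y_j-x(\lambda_j)\|\leqslant M/(8m)\leqslant\delta$.

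Let $w_j=(x_j-y_j,\,x_{j-1}-y_{j-1})$ for $j>b$. The points $x_b$ and $x_{b+1}$ are iterates of the frozen recursion, which does not depend on $m$. They tend to $x(\lambda_0)$ as $m\to\infty$, and so do $y_b$ and $y_{b+1}$. Thus $w_{b+1}\to0$.

If $b<j<3b$ and $\|w_j\|\leqslant\delta$, we integrate $\partial_xG(\lambda_j,\cdot)$ along the segment from $y_j$ to $x_j$. This gives $w_{j+1}=A_jw_j+(\xi_j,0)$, with $\|A_j-A(\lambda_j)\|\leqslant\varepsilon$. As long as $w_{b+1},\dots,w_j$ have norms at most $\delta$, Lemmas~\ref{lem:slow} and~\ref{lem:shadow} give
$$\|w_{j+1}\|\leqslant C\rho^{j-b}\|w_{b+1}\|+\frac{C}{1-\rho}\,\frac{\gamma\lambda_0M}{\Lambda}\,81^{-m}.$$
For large $m$, the right-hand side is at most $\delta$, so the bound holds for all $j<3b$ by induction. Since $\rho^b=81^{-m}$, we obtain $\|x_j-y_j\|=O(81^{-m})$, uniformly over $j\in\{2b,\dots,3b\}$.

Finally, $y_{\beta(2m+i)}=X(s_i)$ and $\|X-x_\ast\|_1\leqslant9M/8$. Lemma~\ref{lem:weights} gives
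$$\|x^{(m)}-x_\ast\|\leqslant\frac32M\,2^{-m/q}+O\big((36/81)^m\big),$$
and the result follows because $36/81<1/2$.
\end{proof}

Additional errors of size $O(81^{-m})$ in the iterations $j>b$ can be added to $\xi_j$ without changing this proof.

\paragraph{Putting things together.}
Let $u\notin Z$, $\lambda_0\leqslant\bar\lambda$ and $\theta=1$. The eigenvalues $\nu$ of the matrices $J_i(\lambda)$, over all stable branches and all $\lambda\in[\lambda_0/3,\lambda_0]$, form a compact subset of $\{{\rm Re}\,\nu>0\}$. For $\gamma$ small enough, $|1-\gamma\nu|$ is therefore bounded by a constant less than one, and $\gamma$ is not an exceptional value of Lemma~\ref{lem:select}. Since $\eta=0$, the spectral radius of $A(\lambda)$ is that of $I-\gamma J(\lambda)$. For $\beta$ large enough, Eq.~(\ref{eq:beta}) and the spectral condition of Lemma~\ref{lem:track} hold for all stable branches. Lemmas~\ref{lem:select} and~\ref{lem:track} then prove Prop.~\ref{prop:general}.

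\section{Proof of Prop.~\ref{prop:smoothing} (smoothed gradient descent)}
\label{app:smoothing}

We keep the notation of Appendix~\ref{app:general}. We use Eq.~(\ref{eq:descent}) at $(x,y)$ and at $(y,x)$. It shows that $f_\lambda$ is differentiable with gradient $G(\lambda,\cdot)$ wherever this map is continuous. Along a branch, $J_i(\lambda)$ is therefore the Hessian of $f_\lambda$. It is symmetric, satisfies $J_i(\lambda)\preccurlyeq L_\lambda I$, and is positive definite if the branch is stable.

\paragraph{The finite set $\mathcal{C}$.}
Let $\varphi_i$ be one of the maps in the proof of Lemma~\ref{lem:branches}, defined above the open cell $V$. By (T1), the limit $c_i(v)=\lim_{\lambda\to0}f_\lambda(\varphi_i(v,\lambda))$ exists in $[-\infty,+\infty]$. Near any $u\in V\setminus Z$, the gradient of $v\mapsto f_\lambda(\varphi_i(v,\lambda))$ is $\lambda\,\partial_vR_i(\lambda^{1/q},v)^\top v$, which tends to zero uniformly as $\lambda\to0$. Thus $c_i$ is locally constant on $V\setminus Z$, and this set has finitely many connected components. We let $\mathcal{C}$ be the finite set of the values taken outside $Z$ by all the functions $c_i$, over all open cells.

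\paragraph{The frozen recursion settles.}
Let $\Delta=\|u\|\,{\rm diam}(\Omega)$. By lower semi-continuity, there is $\ell'$ with $\ell<\ell'<\min_{\partial\Omega}f$. We decrease $\bar\lambda$ so that, for all $\lambda\leqslant\bar\lambda$:
\begin{enumerate}
\item[(i)] $f_\lambda>\ell'>\ell+\lambda\Delta$ on $\partial\Omega$;
\item[(ii)] $f_\lambda(R_i(\lambda^{1/q},u))>\ell+\lambda\Delta$ for every branch with $c_i(u)>\ell$.
\end{enumerate}
The first condition can be met by the definition of $f$ and the compactness of $\partial\Omega$.

Let $F(x)=f_{\lambda_0}(x)-\lambda_0u^\top x$. Every $x\in\bar\Omega$ with $F(x)\leqslant F(x_0)$ satisfies $f_{\lambda_0}(x)\leqslant\ell+\lambda_0\Delta$, so by (i) it is not on $\partial\Omega$. Assume that $x_j\in\Omega$ and $F(x_j)\leqslant F(x_0)$, and let $g_j=G(\lambda_0,x_j)-\lambda_0u$. For $t\in[0,\gamma]$ such that $x_j-tg_j\in\bar\Omega$, Eq.~(\ref{eq:descent}) gives
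$$F(x_j-tg_j)\leqslant F(x_j)-\frac t2\|g_j\|^2.$$
The segment from $x_j$ to $x_{j+1}$ thus cannot meet $\partial\Omega$. By induction the recursion stays in $\Omega$. Since $F$ is bounded below, $g_j\to0$, and the recursion settles.

By Lemma~\ref{lem:select}, for all but finitely many $\gamma$ and almost every $x_0$, it converges to the point $x(\lambda_0)$ of a stable branch $R_i$. By continuity, $F(x(\lambda_0))\leqslant F(x_0)$, so (ii) implies $c_i(u)\leqslant\ell$. By the definition of $f$, we have $f(x_\ast)\leqslant c_i(u)$, and in particular $x_\ast\notin\partial\Omega$. This proves the first and third claims.

\paragraph{Bounding $\Lambda$ by the condition number.}
Near a point $(0,u_0)$ with $u_0\notin Z$, we can write $\partial_vR_i(t,v)=t^pQ(t,v)$, where $p\geqslant0$ is an integer, $Q$ is holomorphic, and $Q(0,\cdot)$ is not identically zero. The real zeros of $Q(0,\cdot)$ form a null set, and countably many such neighborhoods cover the complement of $Z$. After removing a null set of vectors $u$, we may thus assume that $Q(0,u)\neq0$ for every branch. We decrease $r$ and $\bar\lambda$, before choosing $\lambda_0$, so that $\max\|Q\|\leqslant2\min\|Q\|$ on the domain of each branch.

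On a stable branch, Eq.~(\ref{eq:inverse}) gives $\|\partial_vR_i(\lambda^{1/q},u)\|=\lambda\|J_i(\lambda)^{-1}\|\geqslant\lambda/L_\lambda$. This is at least a constant times $\lambda^2$, so $p\leqslant2q$. For $|t|^q\leqslant8\lambda_0$ and $\|v-u\|\leqslant r$, we get
$$\|\partial_vR_i(t,v)\|\leqslant2\cdot8^{p/q}\,\|\partial_vR_i(\lambda_0^{1/q},u)\|\leqslant128\,\lambda_0/\mu.$$
We can therefore take $\Lambda=128\lambda_0/\mu$.

\paragraph{Putting things together.}
We have $\gamma\mu\leqslant1$, and thus $\kappa\geqslant1$. Let $K=400\kappa$. Then $3\Lambda/(\gamma\lambda_0)=384/(\gamma\mu)\leqslant K$, $\theta=1/\sqrt K$ and $\beta\geqslant48\sqrt K$, so Eq.~(\ref{eq:beta}) holds.

Let $\lambda\in[\lambda_0/3,\lambda_0]$. By Eq.~(\ref{eq:inverse}), every eigenvalue $a$ of $\gamma J(\lambda)$ satisfies
$$\theta^2\leqslant\frac{\gamma\lambda_0}{3\Lambda}\leqslant a\leqslant\gamma L_\lambda\leqslant1.$$
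In particular, $(1-\sqrt\eta)^2\leqslant a\leqslant(1+\sqrt\eta)^2$. As in the classical analysis of the heavy-ball method~\citep{polyak64}, both roots of $z^2-(1+\eta-a)z+\eta$ then have modulus $\sqrt\eta=1-\theta$. This is the spectral radius of $A(\lambda)$, and $(1-\theta)^\beta\leqslant e^{-48}<1/81$.

Lemma~\ref{lem:track} gives $\|x^{(m)}-x_\ast\|\leqslant2M\,2^{-m/q}$ for large $m$. Since $k=3\beta m\leqslant3000\sqrt\kappa\,m$, this proves the second claim.

\section{Proofs of Prop.~\ref{prop:relu} and Prop.~\ref{prop:free} (applications)}
\label{app:applications}

\paragraph{Neural networks.}
The function $r_\lambda(t)$ is semi-algebraic in $(\lambda,t)$ and differs from $\max\{t,0\}$ by at most $\lambda/2$. Its derivative $\min\{1,\max\{0,t/\lambda\}\}$ lies in $[0,1]$ and is $(1/\lambda)$-Lipschitz. Fix a ball. By induction over the operations, each intermediate result of the smoothed computation has the following properties on this ball, uniformly in $\lambda\in(0,1)$: it is bounded, it is within $O(\lambda)$ of its unsmoothed counterpart, and its gradient is bounded and $O(1/\lambda)$-Lipschitz.

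The real-analytic operations are only evaluated on bounded sets, so $f_\lambda$ and $G$ are tame. We thus have a tame smoothing that converges uniformly to $f$. By coercivity, $f>\ell$ on the boundary of every large ball, and Prop.~\ref{prop:smoothing} applies. The rate for function values follows because $f$ is Lipschitz-continuous on the ball.

By the chain rule, $f_\lambda'(x(\lambda))=\lambda u$ is a fixed polynomial in the derivatives of the analytic operations and in the slopes $r_\lambda'$. Along a sequence $\lambda\to0$, all slopes converge in $[0,1]$. The limit of a slope is $1$ if the input of its ReLU at $x_\ast$ is positive, and $0$ if this input is negative. Passing to the limit in the chain rule gives the last claim.

\paragraph{Unknown hyperparameters.}
Fix $u$ as in Prop.~\ref{prop:smoothing}. We remove the null sets of starting points associated with the countably many enumerated pairs $(\lambda_0,\gamma)$ to which that proposition applies. Since $f(x_0)<\ell$, we have $f_{\lambda_0}(x_0)\leqslant\ell$ for small $\lambda_0$. One of the quadruples, of index $p$, thus satisfies all the conditions: we take the right $q$, then $\lambda_0$ small enough, then $\gamma$ small enough, and then $\kappa$ large enough.

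For this quadruple, $m=\lfloor k/(6\beta p^2)\rfloor$ grows linearly with $k$. For large $k$ its run is not discarded, and its output is within $O(e^{-ck})$ of $x_\ast\in\Omega$, for some $c>0$. The bound on $f(\hat x_k)$ follows from the Lipschitz-continuity of $f$ and the definition of $\hat x_k$. If $(\min f,\ell]$ contains no element of $\mathcal{C}$, then $f(x_\ast)=\min f$, and (T5) gives the bound on the distance.

\end{document}
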